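# On the optimality of Gaussian displacement encoding for a quantum perceptron with homodyne readout

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-variable quantum perceptron, each pattern displaces a product of Gaussian wave packets. The resulting noise keeps the storage capacity finite when patterns and targets are equally and strongly biased. We ask what can be gained by displacing a different state. This state may be entangled, non-Gaussian or mixed, provided that it is chosen before the patterns and has no larger mean squared momentum. Storage means correct classification of the convex hull of each class, which for the original circuit is the usual condition. We consider many inputs, fixed biases and a fixed error bound below 1/2. We prove that no such state improves the capacity if the readout is a function of the position quadratures. Arbitrary measurements improve it by at most a factor of two, and this factor is approached for zero stability, strong equal biases and small errors. For the Gaussian state and measurements that separate half-spaces, the optimal gain tends to $4\pi/(\pi+4)$ at every fixed bias as the error bound vanishes. The main tool is a sharp, dimension-free inequality between Fisher information and the total variation distance caused by a random shift.

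## 1 Introduction

A quantum device that classifies classical data must write the data into a quantum state and then measure that state. Both steps limit its performance. For a perceptron, the limitation can be quantified by the storage capacity, the number of random patterns per input that can be classified as prescribed [1].

For the continuous-variable perceptron of Ref. [2], the capacity was computed by the replica method in Ref. [3]. Benatti, Gramegna, Mancini and Nwemadji extended the computation to biased patterns [4]. With wave packets of width $\sigma$ and error bound $\epsilon$, the answer is Gardner's formula with the stability $\kappa$ raised to $\tilde\kappa=\kappa+\sigma\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. When the input and output biases are equal and tend to one, the capacity saturates at $1/\tilde\kappa^2$, whereas the classical capacity at zero stability diverges.

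That computation concerns one encoding and one measurement, so it leaves open whether the loss is avoidable. Oscillating activation functions give larger capacities in a qubit model, but the same effect is available classically [5]. Entanglement does reduce the classification error when the input state is adapted to the classifier [6]. Squeezed states are known to be optimal for certain estimation tasks involving a prescribed collective displacement [7]. In the storage problem, the weights select the relevant displacement after the state has been fixed, and the figure of merit is a tail probability.

Here we optimize over all states that are fixed in advance and respect the momentum budget of the Gaussian one. The readout must classify the convex hull of each class, as a threshold perceptron does. If it is a function of the position quadratures, the formula of Ref. [4] is exactly optimal (Theorem 1). If it is an arbitrary measurement, the capacity can at most double, so the saturation persists (Theorem 2). Two examples with Gaussian states show that changing the measurement does help (Theorems 2 and 3).

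The proof shows that the shortest vector between the two classes acts on any admissible state like a Gaussian random displacement. It then bounds the probability of detecting such a displacement. The closest result we know to the second step is the central limit theorem of Dong, Su and Zhang [8]. It identifies the limiting testing errors for log-concave noise under further regularity conditions. Our inequality is one-sided, but it holds for every density of finite Fisher information in every dimension. The first step builds on the rigorous theory of the classical perceptron [9, 10] and on standard comparison methods [11, 12].

## 2 A continuous quantum perceptron with a general input state

Consider $N$ bosonic modes with $[\hat q_j,\hat p_k]=i\delta_{jk}$, prepared in a state $\rho$ that we call the *probe*. A vector $y\in\mathbb R^N$ is encoded as

$$\rho_y=D(y)\rho D(y)^\dagger,\qquad D(y)=e^{-iy\cdot\hat p}.$$

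The *Gaussian probe* of Refs. [2–4] has a wave function proportional to $e^{-|q|^2/4\sigma^2}$. We call a probe *admissible* if it does not depend on the patterns and targets and satisfies

$$\frac1N\sum_{j=1}^N\operatorname{Tr}(\rho\,\hat p_j^2)\le\frac1{4\sigma^2}.\tag{1}$$

The Gaussian probe attains equality.

**Remark 1.** For $\sigma^2\le1/2$, condition (1) holds for every state whose mean photon number is at most that of the Gaussian probe. Indeed, let $s$ be the left-hand side of (1). The uncertainty relation gives $s+1/(4s)\le\sigma^2+1/(4\sigma^2)$, and hence $s\le1/(4\sigma^2)$.

There are $p$ patterns $x^\mu\in\{\pm1\}^N$ with targets $\xi^\mu=\pm1$. All components and targets are independent, with means $m_{\rm in}$ and $m_{\rm out}$ respectively. Throughout, $N\to\infty$ and $p/N\to\alpha>0$. The parameters $\sigma>0$, $\kappa\ge0$, $0<\epsilon<1/2$ and $m_{\rm in},m_{\rm out}\in(-1,1)$ are fixed. We write w.h.p. for "with probability tending to one".

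Let $K_\pm$ be the set of points within distance $\kappa$ of the convex hull of the patterns with target $\pm1$. A *readout* is a pair of operators $E_\pm\ge0$ with $E_++E_-=\mathbb I$. It may depend on all patterns and targets, and it *stores* them if

$$\operatorname{Tr}(E_\pm\rho_y)\ge1-\epsilon\qquad\text{for all }y\in K_\pm.\tag{2}$$

We call the readout *homodyne* if $E_\pm$ are functions of $\hat q_1,\dots,\hat q_N$. This allows any classical processing of all $N$ positions.

**Remark 2.** The circuit of Ref. [4] measures $w\cdot\hat q$. It requires the outcome $s$ on pattern $\mu$ to satisfy $\xi^\mu s\ge\kappa|w|$ with probability at least $1-\epsilon$. For any probe, the outcome on $\rho_y$ is $w\cdot y$ plus a noise whose law does not depend on $y$. That requirement is therefore equivalent to (2) with $E_+=\Theta(w\cdot\hat q)$, where $\Theta$ is the Heaviside function. For general readouts, some restriction such as (2) is needed. The patterns lie at mutual distances of order $\sqrt N$, so a lookup table could classify the patterns alone at any load $\alpha$.

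## 3 Geometric derivation of the capacity bounds

### 3.1 Gardner's formula and the two convex hulls

Put $\tau=\sqrt{1-m_{\rm in}^2}$. Let $Z$ be standard normal and let $\xi=\pm1$ be independent of it, with mean $m_{\rm out}$. For a stability $\nu$, Gardner's capacity is defined by

$$\frac1{\alpha_c(\nu)}=\min_{\theta\in\mathbb R}\mathbb E\Big(\frac\nu\tau+\xi\theta-Z\Big)_+^2.\tag{3}$$

It is continuous and strictly decreasing in $\nu$. The capacity found in Ref. [4] is $\alpha_c(\tilde\kappa)$, with the order parameter $M$ used there corresponding to $\theta=-m_{\rm in}M/\tau$.

Dividing (3) by $\nu^2$ gives $\min_\theta\mathbb E(1/\tau+\xi\theta-Z/\nu)_+^2$. By Jensen's inequality, reducing the variance of the last term cannot increase this quantity. Hence

$$\nu^2\alpha_c(\nu)\ \text{ is nondecreasing and at most }\ \frac{1-m_{\rm in}^2}{1-m_{\rm out}^2}.\tag{4}$$

It suffices to prove our results for each fixed sequence of targets whose frequencies converge to $(1\pm m_{\rm out})/2$. We fix such a sequence from now on. We write $\mathbf 1=(1,\dots,1)$ and $\|v\|_Q=\sqrt{v\cdot Qv}$.

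The first proposition says that above capacity the two classes are joined by a short, nearly Gaussian vector.

**Proposition 1.** *Let $\delta>0$ and $\alpha>\alpha_c(\kappa+\delta)$. Every sequence of dimensions has a subsequence along which some $r\in[0,2\delta)$ has the following property.*

*Let $Q\ge0$ be deterministic $N\times N$ matrices with $\operatorname{tr}Q=O(N)$. Let $P$ project onto the orthogonal complement of a deterministic subspace $L\ni\mathbf 1$ of bounded dimension. Then, on an extended probability space, there are random vectors $v$ and $\gamma\sim\mathcal N(0,\mathbb I/N)$ such that*

$$v\in K_+-K_-\ \text{ w.h.p.},\qquad\|v-rP\gamma\|_Q\to0\ \text{ in probability}.$$

Euclidean closeness would not be enough for our purpose, because an admissible probe can detect a displacement of size $N^{-1/2}$ in a preferred direction. The proof is in Appendix A. The second proposition, proved in Appendix B, supplies weights.

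**Proposition 2.** *Let $J_\pm$ be compact intervals with $\alpha\,\mathbb E\operatorname{dist}(Z,J_\xi)^2<1$, and let $\eta>0$. Then w.h.p. there is $u\perp\mathbf 1$ with $|u|\le1$ and $\operatorname{dist}(u\cdot x^\mu,\tau J_{\xi^\mu})\le\eta$ for all $\mu$.*

In particular, if $\nu>0$ and $\alpha<\alpha_c(\nu)$, then w.h.p. there are a unit vector $w$ and a threshold $\theta$ with

$$\xi^\mu(w\cdot x^\mu-\theta)\ge\nu\qquad\text{for all }\mu.\tag{5}$$

To see this, choose $\nu'>\nu$ with $\alpha<\alpha_c(\nu')$, and let $\theta_*$ be the corresponding minimizer in (3). Apply Proposition 2 with $J_\pm=\theta_*\pm[\nu'/\tau,R]$, where $R$ is large, and with $\eta=(\nu'-\nu)/2$. Then normalize $u$.

If $m_{\rm in}\ne0$, one can take $\theta=0$ in (5). Before normalizing, subtract $\tau\theta_*\mathbf 1/(m_{\rm in}N)$ from $u$. By Hoeffding's inequality, this shifts every $u\cdot x^\mu$ by $-\tau\theta_*+o(1)$, uniformly in $\mu$, while $|u|$ changes by $o(1)$.

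### 3.2 Detecting a random displacement

The Fisher information of a probability density $f$ on $\mathbb R^N$ is $I(f)=4\|\nabla\sqrt f\|_2^2$.

**Lemma 1.** *If $I(f)<\infty$ and $v$ is a centered Gaussian vector with covariance $\Sigma\le t\,\mathbb I$, then*

$$\mathbb E\int\min\{f(q),f(q-v)\}\,dq\ \ge\ 2\Phi\Big(-\tfrac12\sqrt{t\,I(f)}\Big).\tag{6}$$

*Proof.* The Cauchy law $d\chi(s)=ds/[2\pi(s^2+\frac14)]$ has characteristic function $e^{-|\ell|/2}$. Taking $\ell=\log(b/a)$ gives

$$\min\{a,b\}=\int a^{1/2-is}\,b^{1/2+is}\,d\chi(s),\qquad a,b\ge0,$$

a representation known in the theory of kernels [13].

Set $\psi_s=f^{1/2+is}$, which is a unit vector in $L^2$. The map $x\mapsto x^{1+2is}$ on $[0,\infty)$ vanishes at zero and has Lipschitz constant $\sqrt{1+4s^2}$. Hence

$$\|\nabla\psi_s\|_2^2\le(s^2+\tfrac14)\,I(f).$$

Plancherel's theorem and Jensen's inequality now give

$$\mathbb E\langle\psi_s,\psi_s(\cdot-v)\rangle=\int|\hat\psi_s(k)|^2e^{-k\cdot\Sigma k/2}\,dk\ \ge\ e^{-t(s^2+1/4)I(f)/2}.$$

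By Fubini's theorem, the left-hand side of (6) is therefore at least

$$\int e^{-a^2(s^2+1/4)/2}\,d\chi(s),\qquad a=\sqrt{tI(f)}.$$

This integral equals $1$ at $a=0$, and its derivative in $a>0$ is $-e^{-a^2/8}/\sqrt{2\pi}$. It thus equals $2\Phi(-a/2)$. ∎

The bound is sharp for every value of $tI(f)$. For a product Gaussian density and $\Sigma=r^2\mathbb I/N$, the two sides of (6) have the same limit as $N\to\infty$.

For a given probe, define the least total error

$$\mathcal E(v)=\inf_{E_\pm}\big[\operatorname{Tr}(E_-\rho_v)+\operatorname{Tr}(E_+\rho)\big].$$

We write $\mathcal E_{\rm hom}$ when the infimum is over homodyne readouts, and $\mathcal E_{\rm all}$ when it is over all readouts.

**Lemma 2.** *For an admissible probe and a centered Gaussian $v$ with covariance at most $r^2\mathbb I/N$,*

$$\mathbb E\,\mathcal E_{\rm hom}(v)\ge2\Phi\Big(-\frac r{2\sigma}\Big),\qquad\mathbb E\,\mathcal E_{\rm all}(v)\ge1-\sqrt{1-e^{-r^2/4\sigma^2}}.\tag{7}$$

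*Moreover, with $Q_{jk}=\operatorname{Tr}(\rho\,\hat p_j\hat p_k)$, both functions satisfy*

$$|\mathcal E(v)-\mathcal E(v')|\le\|v-v'\|_Q\qquad\text{for all }v,v'\in\mathbb R^N.\tag{8}$$

*Proof.* Write $\rho=\sum_n\lambda_n|\psi_n\rangle\langle\psi_n|$. Its position density is $f=\sum_n\lambda_n|\psi_n|^2$. The Cauchy–Schwarz inequality gives $|\nabla\sqrt f|^2\le\sum_n\lambda_n|\nabla\psi_n|^2$, so (1) implies $I(f)\le N/\sigma^2$. Since $\mathcal E_{\rm hom}(v)=\int\min\{f(q),f(q-v)\}\,dq$, the first bound follows from Lemma 1.

A purification of $\rho$ has overlap $c(v)=\operatorname{Tr}(\rho D(v))$ with its displaced copy. Helstrom's formula for two pure states [14] gives $\mathcal E_{\rm all}(v)\ge1-\sqrt{1-|c(v)|^2}$. Jensen's inequality for the momentum distribution gives $\mathbb E\,c(v)\ge e^{-r^2/8\sigma^2}$. The second bound follows because $1-\sqrt{1-x^2}$ is increasing and convex on $[0,1]$.

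Finally, the same purification and the inequality $|e^{ix}-1|\le|x|$ give $\frac12\|\rho_v-\rho_{v'}\|_1\le\|v-v'\|_Q$. This proves (8). ∎

## 4 Results

Define

$$z_\epsilon=\Phi^{-1}(1-\epsilon),\qquad h_\epsilon=\sqrt{\log\frac1{4\epsilon(1-\epsilon)}},$$

so that $\tilde\kappa=\kappa+\sigma z_\epsilon$. Storage is always meant in the sense of (2).

**Theorem 1.**

*(a) If $\alpha>\alpha_c(\tilde\kappa)$, then for every sequence of admissible probes, w.h.p. no homodyne readout stores the patterns.*

*(b) If $\alpha<\alpha_c(\tilde\kappa)$, then w.h.p. the Gaussian probe stores them with a readout $E_+=\Theta(w\cdot\hat q-\theta)$. One can take $\theta=0$ when $m_{\rm in}\ne0$.*

*Proof.* Part (b) is (5) with $\nu=\tilde\kappa$.

For (a), it suffices to work along a subsequence given by Proposition 1 with $\delta=\sigma z_\epsilon$. Since $r<2\sigma z_\epsilon$,

$$\Delta:=2\Phi(-r/2\sigma)-2\epsilon>0.$$

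Take $Q$ as in Lemma 2 and fix an integer $k$. Let $L$ be spanned by $\mathbf 1$ and $k$ leading eigenvectors of $Q$. Then

$$\|PQP\|\le\frac{\operatorname{tr}Q}k\le\frac N{4\sigma^2k}.$$

By (7), the variable $\mathcal E_{\rm hom}(rP\gamma)$ has mean at least $2\epsilon+\Delta$. By (8) and the Gaussian Poincaré inequality, its variance is at most $r^2/(4\sigma^2k)$. By (8) and Proposition 1, its difference from $\mathcal E_{\rm hom}(v)$ tends to zero in probability.

Suppose that a homodyne readout stores the patterns and that $v=y_+-y_-$ with $y_\pm\in K_\pm$. Conjugating the readout by $D(y_-)$ keeps it homodyne and shows that $\mathcal E_{\rm hom}(v)\le2\epsilon$. Chebyshev's inequality therefore gives

$$\limsup_N\Pr(\text{some homodyne readout stores the patterns})\le\frac{r^2}{\sigma^2k\Delta^2}.$$

Neither $r$ nor $\Delta$ depends on $k$, so we may let $k\to\infty$. ∎

**Remark 3.** It is essential that the probe be independent of the data. If $w$ is known at preparation, one can spend half of the budget (1) on squeezing the mode $w\cdot\hat q$. Its variance is then $2\sigma^2/N$, and the classical capacity $\alpha_c(\kappa)$ is recovered. This is the mechanism of Ref. [6]. Theorem 1 shows that none of this gain survives when the probe is fixed first.

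We now allow arbitrary measurements.

**Theorem 2.**

*(a) If $\alpha>\alpha_c(\kappa+\sigma h_\epsilon)$, then for every sequence of admissible probes, w.h.p. no readout stores the patterns. Moreover,*

$$\alpha_c(\kappa+\sigma h_\epsilon)\le\min\Big\{2\alpha_c(\tilde\kappa),\ \frac{1-m_{\rm in}^2}{(1-m_{\rm out}^2)(\kappa+\sigma h_\epsilon)^2}\Big\}.\tag{9}$$

*(b) Let $\kappa=0$ and $\alpha<1/(\sigma h_\epsilon)^2$. For every $m_{\rm in}=m_{\rm out}=m$ sufficiently close to $1$, w.h.p. the Gaussian probe stores the patterns with a suitable readout.*

*Proof.* (a) The second bound in (7) exceeds $2\epsilon$ exactly when $r<2\sigma h_\epsilon$. The proof of Theorem 1(a) therefore applies with $\mathcal E_{\rm all}$ and $\delta=\sigma h_\epsilon$.

The square $[-z_\epsilon,z_\epsilon]^2$ contains the disc of radius $z_\epsilon$ and lies in the disc of radius $\sqrt2z_\epsilon$. Comparing their Gaussian measures gives

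$$e^{-z_\epsilon^2}\le4\epsilon(1-\epsilon)\le e^{-z_\epsilon^2/2},$$

that is, $h_\epsilon\le z_\epsilon\le\sqrt2h_\epsilon$. Now (9) follows from (4).

(b) Choose $\delta>\sigma h_\epsilon$ with $\alpha\delta^2<1$. Wave packets of width $\sigma$ centered at $0$ and $-2\delta$ have squared overlap $e^{-\delta^2/\sigma^2}<4\epsilon(1-\epsilon)$. Both errors of their Helstrom measurement are thus below $\epsilon$. By continuity, there is $\eta>0$ such that this remains true when each center moves by at most $2\eta$.

Take $J_+=[-\eta/\tau,\eta/\tau]$ and $J_-=\{-2\delta/\tau\}$. As $m\to1$,

$$\mathbb E\operatorname{dist}(Z,J_\xi)^2=\frac{1+m}2\,\mathbb E\Big(|Z|-\frac\eta\tau\Big)_+^2+\frac{1-m}2\Big(\frac{4\delta^2}{1-m^2}+1\Big)\longrightarrow\delta^2.$$

For $m$ close to $1$, Proposition 2 gives $u$ with $|u|\le1$ such that $u\cdot y$ is within $2\eta$ of $0$ on $K_+$ and within $2\eta$ of $-2\delta$ on $K_-$.

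Append an undisplaced Gaussian mode $\hat q_0$ of width $\sigma$. An interferometer isolates the mode $u\cdot\hat q+\sqrt{1-|u|^2}\,\hat q_0$, which carries a pure wave packet of width $\sigma$ centered at $u\cdot y$. Apply the Helstrom measurement to this mode. ∎

At $\kappa=0$, the optimal strong-bias limit over all admissible probes and all readouts is thus exactly $1/(\sigma h_\epsilon)^2$, compared with $1/(\sigma z_\epsilon)^2$ in Ref. [4]. The ratio is about $1.68$ at the value $\epsilon=0.01$ used there. It tends to $2$ as $\epsilon\to0$, so the factor $2$ in (9) cannot be lowered.

The readout in (b) relies on each class lying in a thin slab. A closer analogue of a threshold neuron *stores by half-spaces*, meaning that (2) holds on two half-spaces containing $K_+$ and $K_-$.

Let $\zeta_\epsilon$ be the infimum of all $\zeta$ for which some one-mode measurement returns the sign of $a$, with error at most $\epsilon$, on every wave packet of width $\sigma$ centered at a point $a$ with $|a|\ge\sigma\zeta$. By scaling, $\zeta_\epsilon$ does not depend on $\sigma$. Helstrom's bound and homodyne detection give $h_\epsilon\le\zeta_\epsilon\le z_\epsilon$.

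**Theorem 3.** *With the Gaussian probe, storage by half-spaces is w.h.p. possible if $\alpha<\alpha_c(\kappa+\sigma\zeta_\epsilon)$ and w.h.p. impossible if $\alpha>\alpha_c(\kappa+\sigma\zeta_\epsilon)$. For all fixed $\kappa$, $\sigma$, $m_{\rm in}$ and $m_{\rm out}$,*

$$\lim_{\epsilon\to0}\frac{\alpha_c(\kappa+\sigma\zeta_\epsilon)}{\alpha_c(\tilde\kappa)}=\lim_{\epsilon\to0}\frac{z_\epsilon^2}{\zeta_\epsilon^2}=\frac{4\pi}{\pi+4}\approx1.76.\tag{10}$$

*Proof.* Below the threshold, use (5) with some $\nu>\kappa+\sigma\zeta_\epsilon$. Isolate the mode $w\cdot\hat q$, displace it by $-\theta$, and apply the one-mode measurement.

Conversely, the two half-spaces of a storing readout are disjoint, hence parallel. Along a line normal to them, $\rho_y$ is a displaced one-mode wave packet tensored with a fixed state. Their distance is therefore at least $2\sigma\zeta_\epsilon$. Above the threshold, Proposition 1 with $Q=\mathbb I$ excludes this.

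By (4), $\nu^2\alpha_c(\nu)$ has a finite positive limit as $\nu\to\infty$. Also $z_\epsilon^2\sim2\log(1/\epsilon)$. Appendix C shows that $\zeta_\epsilon^2\sim\frac{\pi+4}{2\pi}\log(1/\epsilon)$, and (10) follows. ∎

**Remark 4.** Composite quantum tests can have a smaller error exponent than their hardest pair of states [15]. Pairwise bounds for continuous families are studied in Ref. [16]. Appendix C gives the exact exponent for two half-lines of Gaussian wave packets. It lies strictly between the homodyne and Helstrom exponents.

## 5 Discussion and conclusion

Within the model of Section 2, the encoding and the measurement play different roles. With position measurements, no admissible probe does better than the product of Gaussian wave packets, at any bias. A different measurement gives a real gain, but never more than a factor of two. For equal biases the capacity is at most $1/(\kappa+\sigma h_\epsilon)^2$, so the classical divergence cannot be restored.

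We have not determined the joint optimum over probes and arbitrary readouts at general bias. Theorems 2 and 3 place it between $\alpha_c(\kappa+\sigma\zeta_\epsilon)$ and $\alpha_c(\kappa+\sigma h_\epsilon)$. As $\epsilon\to0$, these bounds differ by the factor $(\pi+4)/(2\pi)\approx1.14$. Encodings other than displacements, and decision rules that violate (2), lie outside our results.

## Appendix A. Derivation of Proposition 1

Write $x^\mu=m_{\rm in}\mathbf 1+\tau g^\mu$, and let $G$ be the $p\times N$ matrix with rows $g^\mu$. Its entries are i.i.d. and bounded, with mean zero and variance one. We call this the binary ensemble and compare it with the standard Gaussian ensemble. In both, $\|G\|=O(\sqrt N)$ w.h.p. and in expectation. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $P_0$ for the projection onto $\mathbf 1^\perp$.

### A.1 Two comparison tools

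We use the convex Gaussian min-max theorem [11]. Let $A$ be a standard Gaussian matrix, and let $W,W'$ be independent standard Gaussian vectors. Let $a,b$ range over compact convex sets, and let $F(a,b)$ be continuous, convex in $a$ and concave in $b$. Then for every real $s$,

$$\Pr\Big(\min_a\max_b\,[b\cdot Aa+F]>s\Big)\le2\Pr\Big(\min_a\max_b\,\big[|a|\,W\cdot b+|b|\,W'\cdot a+F\big]\ge s\Big).\tag{11}$$

The second tool combines Lindeberg's method with a leave-one-out bound, as is customary in universality proofs [12].

**Lemma 3.** *Let $A$ be an $n\times n'$ matrix, with $n$ and $n'$ of order $N$. Let $\mathcal Y\subset[-B/\sqrt N,B/\sqrt N]^{n'}$ be deterministic, compact and nonempty, with $B$ fixed. Let the functions $\varphi_i\ge0$ belong to a fixed finite family, with each $\sqrt{\varphi_i}$ Lipschitz. Then the values of*

$$V(A)=\min_{y\in\mathcal Y}\frac1n\sum_{i=1}^n\varphi_i((Ay)_i)$$

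*in the binary and Gaussian ensembles differ by $o_P(1)$.*

*Proof.* First suppose that the $\varphi_i$ have bounded derivatives up to third order. Replace $\mathcal Y$ by a Euclidean $\eta$-net with at most $e^{C_\eta N}$ points. This changes $V$ by at most $C\eta\|A\|/\sqrt n$. Next replace the minimum over the net by

$$V_\beta=-\frac1{\beta n}\log\sum_y\exp\Big(-\beta\sum_i\varphi_i((Ay)_i)\Big),$$

at a further cost of $C_\eta/\beta$.

The $k$-th derivative of $V_\beta$ in any one entry of $A$ is $O_\beta(N^{-1-k/2})$ for $k=1,2,3$. Exchange the entries one at a time. Since their first two moments agree, Taylor's formula shows that $\mathbb EV_\beta$ changes in total by $O_\beta(N^{-1/2})$. The Efron–Stein inequality gives $\operatorname{Var}V_\beta=O_\beta(1/N)$ in both ensembles. Now let $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$. By uniform approximation, the conclusion extends to bounded Lipschitz $\varphi_i$.

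In general, replace $\varphi_i$ by the bounded Lipschitz function $T\varphi_i/(T+\varphi_i)$. Call the new minimum $V^T$ and let $y^*$ be a minimizer. Let $y^{(i)}$ minimize the sum with its $i$-th term omitted, chosen independently of row $i$. Comparing the two minimizers, and using that $s\mapsto Ts/(T+s)$ is strictly increasing, gives

$$\varphi_i((Ay^*)_i)\le\varphi_i((Ay^{(i)})_i).$$

The right-hand side has a bounded second moment, since $\varphi_i(s)\le C(1+s^2)$ and $|y^{(i)}|\le C$. As $0\le s-Ts/(T+s)\le s^2/T$, we get $\mathbb E|V-V^T|\le C/T$ in both ensembles. Let $T\to\infty$. ∎

### A.2 A short vector with Gaussian coordinates

Put $t=(\kappa+\delta)/\tau$ and, for a constant $B$ chosen below,

$$\Lambda=\Big\{\lambda\in\mathbb R^p:\ 0\le\xi^\mu\lambda_\mu\le\frac BN,\quad\sum_{\mu:\,\xi^\mu=\pm1}\lambda_\mu=\pm1\Big\}.$$

Let $\mathcal C$ be the convex hull of the $g^\mu$ with target $+1$ minus the convex hull of those with target $-1$. Then $G^T\Lambda\subset\mathcal C$. Let $v_*$ be the unique point of least norm in $G^T\Lambda$.

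**The length of $v_*$.** First let $G$ be Gaussian. Write $|v_*|=\min_{\lambda\in\Lambda}\max_{|b|\le1}b\cdot G^T\lambda$. The auxiliary problem in (11) is

$$\min_{\lambda\in\Lambda}\big(|\lambda||W|+W'\cdot\lambda\big)_+.$$

Let $\theta_*$ be the minimizer in (3) for $\nu=\kappa+\delta$. Set $Y=(t+\xi\theta_*-Z)_+$ and $S=\mathbb EY^2$, so that $\alpha S>1$. Stationarity gives $\mathbb E\,\xi Y=0$, and hence $\mathbb E\,ZY=t\,\mathbb EY-S$.

Take $\xi^\mu\lambda_\mu$ proportional to $\min\{T,(t+\xi^\mu\theta_*-\xi^\mu W'_\mu)_+\}$, normalized within each class. As $N\to\infty$ and then $T\to\infty$, the law of large numbers gives

$$|\lambda||W|+W'\cdot\lambda\ \longrightarrow\ \frac2{\mathbb EY}\Big(\sqrt{S/\alpha}+t\,\mathbb EY-S\Big)<2t.$$

Fix a large $T$, and then $B$ large enough that this $\lambda$ lies in $\Lambda$ w.h.p. By (11), $|v_*|\le2t-c$ w.h.p.

As a function of $G$, the length $|v_*|$ is Lipschitz with constant $O(N^{-1/2})$, so it concentrates. Along a subsequence, it therefore converges in probability to a constant $d\in[0,2t)$. Lemma 3, with $A=G^T$, $\mathcal Y=\sqrt N\Lambda$ and $\varphi_i(s)=s^2$, gives $|v_*|\to d$ in the binary ensemble too.

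**The coordinates of $v_*$.** Let $\phi$ be 1-Lipschitz with $|\phi|\le1$, and put

$$\bar\phi(v)=\frac1N\sum_j\phi(\sqrt Nv_j).$$

This function is 1-Lipschitz in $v$. By convexity, every $v\in G^T\Lambda$ satisfies $|v|^2\ge|v_*|^2+|v-v_*|^2$. For $|\vartheta|\le1$, it follows that

$$|v_*|^2+\vartheta\bar\phi(v_*)-\frac{\vartheta^2}4\ \le\ \min_{v\in G^T\Lambda}\big[|v|^2+\vartheta\bar\phi(v)\big]\ \le\ |v_*|^2+\vartheta\bar\phi(v_*).$$

Lemma 3 applies to the middle term, with $\varphi_i(s)=s^2+\vartheta\phi(s)+2$. Hence, for each $\vartheta\ne0$, the values of $\bar\phi(v_*)$ in the two ensembles differ by at most $|\vartheta|/4+o_P(1)$.

In the Gaussian ensemble, the law of $v_*$ is rotation invariant, so $\bar\phi(v_*)\to\mathbb E\phi(dZ)$. Letting $\vartheta\to0$ gives the same limit in the binary ensemble. The second moments also converge. The empirical law of the coordinates of $\sqrt Nv_*$ thus tends in probability to $\mathcal N(0,d^2)$ in the Wasserstein distance $W_2$. In particular, $\mathbf 1\cdot v_*=o_P(\sqrt N)$.

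### A.3 Approximation in the norm of the probe

We now work in the binary ensemble. Replacing $Q$ by $Q+\mathbb I$, we may assume $Q\ge\mathbb I$.

Number the patterns with target $+1$ first, and form $n$ pairs from them, leaving out at most one. Put $b^l=(g^{2l}-g^{2l-1})/2$. Let $v_0$ be the average of the $2n$ paired vectors minus the average of the $g^\mu$ with target $-1$. For $0<\eta\le1$,

$$(1-\eta)v_*+\eta v_0+\frac1n\sum_lc_lb^l\in\mathcal C\qquad\text{whenever }\max_l|c_l|\le\eta.\tag{12}$$

We use this freedom twice.

**Removing the component along $\mathbf 1$.** Let $u=\frac1n\sum_l\operatorname{sgn}(\mathbf 1\cdot b^l)\,b^l$. The bound on $\|G\|$ gives $|u|,|v_0|=O_P(1)$. The central limit theorem and the law of large numbers give $\mathbf 1\cdot u\ge c\sqrt N$ w.h.p. A variance computation gives $\mathbf 1\cdot v_0=O_P(1)$.

We can therefore choose deterministic $\eta=\eta_N\to0$, with $\eta\ge N^{-1/4}$, such that w.h.p.

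$$|\mathbf 1\cdot v_*|+|\mathbf 1\cdot v_0|\le\tfrac12\eta\,\mathbf 1\cdot u.$$

Define $v_1=(1-\eta)v_*+\eta v_0+su$, where $s$ is chosen so that $\mathbf 1\cdot v_1=0$. If $\mathbf 1\cdot u=0$, set $v_1=0$. Then $|s|\le\eta/2$ w.h.p. and $|v_1-v_*|=o_P(1)$. The construction commutes with permutations of the columns of $G$, so the coordinates of $v_1$ are exchangeable.

**Coupling with a Gaussian vector.** Draw an independent $\mathcal N(0,\mathbb I/N)$ vector. Rearrange its coordinates in the same order as those of $v_1$, breaking ties uniformly at random, and call the result $\gamma$. The ordering permutation is uniform, so $\gamma\sim\mathcal N(0,\mathbb I/N)$. Convergence in $W_2$ gives $|v_1-d\gamma|=o_P(1)$.

The vector $e=v_1-dP_0\gamma$ is exchangeable, orthogonal to $\mathbf 1$, and has norm $o_P(1)$. The first two properties imply

$$\mathbb E\big[ee^T\,\big|\,|e|\big]=\frac{|e|^2}{N-1}P_0.$$

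Since $\operatorname{tr}Q=O(N)$, it follows that $\|e\|_Q=o_P(1)$.

**Removing the component in $L$.** Let

$$a=d(P-P_0)\gamma\in L,\qquad\hat\Sigma=\frac2n\sum_lb^l(b^l)^T,\qquad v_2=v_1+\hat\Sigma a.$$

As $L$ has bounded dimension, $|a|=O_P(N^{-1/2})$. Hoeffding's inequality, applied to an orthonormal basis of $L$, gives $\max_l|b^l\cdot a|=O_P(\sqrt{\log N/N})$. By (12), $v_2\in\mathcal C$ w.h.p.

We have $\mathbb E\hat\Sigma=\mathbb I$. For each deterministic unit vector $\ell$,

$$\mathbb E\|(\hat\Sigma-\mathbb I)\ell\|_Q^2\le\frac4n\,\mathbb E\big[(b^1\cdot\ell)^2\|b^1\|_Q^2\big]\le\frac{C\operatorname{tr}Q}n=O(1).$$

The second inequality follows by diagonalizing $Q$ and using the bounded fourth moments of the one-dimensional projections of $b^1$. Summing over a basis of $L$ gives $\|(\hat\Sigma-\mathbb I)a\|_Q=O_P(N^{-1/2})$. Therefore

$$\|v_2-dP\gamma\|_Q=\|e+(\hat\Sigma-\mathbb I)a\|_Q=o_P(1).$$

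Finally, $K_+-K_-$ consists of the points within distance $2\kappa$ of $\tau\mathcal C$. Let $v$ be $\tau v_2$ shortened by $2\kappa$, or zero if $\tau|v_2|\le2\kappa$. Since $|v_2|\to d$ and $\|P\gamma\|_Q=O_P(1)$, Proposition 1 holds with $r=(\tau d-2\kappa)_+<2\delta$. ∎

## Appendix B. Derivation of Proposition 2

Let $J=\prod_\mu J_{\xi^\mu}$. For $u\perp\mathbf 1$ we have $u\cdot x^\mu=\tau(Gu)_\mu$. We first satisfy the constraints in mean square, and then correct the remaining violations.

**An approximate solution.** For Gaussian $G$, apply (11) to

$$\min_{|u|\le1}\operatorname{dist}(Gu,J)=\min_{|u|\le1}\max_{|\lambda|\le1}\Big[\lambda\cdot Gu-\max_{y\in J}\lambda\cdot y\Big].$$

The choice $u=-W'/|W'|$ bounds the auxiliary problem by $(\operatorname{dist}(W,J)-|W'|)_+$. By the hypothesis on $J_\pm$, this vanishes w.h.p. The minimum is therefore $o_P(1)$.

The minimizer of least norm has a rotation invariant law. Truncate its coordinates at $\pm B/(2\sqrt N)$ and apply $P_0$. The resulting vector lies in

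$$\mathcal Y=\{u\perp\mathbf 1:\ |u|\le1,\ \|u\|_\infty\le B/\sqrt N\}.$$

For large $B$, it is w.h.p. as close to the minimizer as we wish.

Now use $\|G\|=O(\sqrt N)$ and Lemma 3 with $\varphi_\mu=\operatorname{dist}(\cdot,J_{\xi^\mu})^2$. For every $\eta'>0$, the binary ensemble has w.h.p. a vector $u\perp\mathbf 1$ with

$$|u|\le1,\qquad\operatorname{dist}(Gu,J)\le\eta'\sqrt N.\tag{13}$$

**The correction.** This step follows the idea behind Kashin representations [17]. For a fixed unit vector $\lambda$, the coordinates of $G^T\lambda$ are independent, standardized and uniformly subgaussian. The Hanson–Wright inequality [18] gives

$$\Pr\big(|P_0G^T\lambda|\le\tfrac12\sqrt N\big)\le2e^{-cN}.$$

Take a net of sufficiently small constant mesh on the unit vectors with at most $sN$ nonzero entries. For small $s>0$, it can be chosen with at most $e^{cN/2}$ points. A union bound and $\|G\|\le C\sqrt N$ show that w.h.p. $|P_0G^T\lambda|\ge\frac14\sqrt N|\lambda|$ for all vectors with at most $sN$ nonzero entries.

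Split an arbitrary $\lambda$ into its $\lfloor sN\rfloor$ largest entries in modulus and a remainder. The remainder has norm at most $\|\lambda\|_1/\sqrt{sN}$. Hence

$$\sqrt N|\lambda|\le C\big(|P_0G^T\lambda|+\|\lambda\|_1\big)\qquad\text{for all }\lambda\in\mathbb R^p.$$

The two sides are support functions of convex sets. The inequality thus says that every vector of norm at most $\eta'\sqrt N$ can be written as $Gu'+e$, with $u'\perp\mathbf 1$, $|u'|\le C\eta'$ and $\|e\|_\infty\le C\eta'$.

Apply this to the vector from $Gu$ to its nearest point in $J$, with $u$ as in (13). Since $J_\pm$ are bounded, the vector $(u+u')/(1+C\eta')$ satisfies every constraint up to $O(\eta')$. Taking $\eta'$ small proves the proposition. ∎

## Appendix C. Small error limit

By scaling, take $\sigma=1/2$. With a suitable sign convention, the packet centered at $a$ has momentum wave function

$$\psi_a(k)=\psi(k)e^{iak},\qquad\psi(k)^2=\frac{e^{-k^2/2}}{\sqrt{2\pi}}.$$

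Let $\epsilon_*(\delta)$ be the least worst-case error in deciding the sign of $a$, given $|a|\ge\delta$. Define $y$ by $\delta=(\frac14+\frac1\pi)y$. We prove that, for large $\delta$,

$$c\,y^{-7}e^{-2\delta y}\le\epsilon_*(\delta)\le C\,y^6e^{-2\delta y}.\tag{14}$$

For $\delta=\zeta/2$ we have $2\delta y=2\pi\zeta^2/(\pi+4)$, so (14) gives the asymptotics used in Theorem 3.

For $\operatorname{Im}z>0$, introduce the Poisson measure and the integral

$$d\omega_z(k)=\frac{\operatorname{Im}z}{\pi|k-z|^2}\,dk,\qquad\Pi_K(z)=\int(K^2-k^2)_+\,d\omega_z(k).$$

Direct integration gives the first formula below. The second holds because $(K^2-k^2)_+$ has distributional second derivative at least $-2$ times the indicator of $[-K,K]$:

$$\Pi_K(is)=\frac2\pi\Big[(K^2+s^2)\arctan\frac Ks-Ks\Big],\qquad\partial_x^2\Pi_K(x+is)\ge-2\,\omega_{x+is}([-K,K]).\tag{15}$$

### C.1 Upper bound

Let $\rho_\pm$ range over finite mixtures of the states $\psi_{\pm a}$ with $a\ge\delta$. The set of readouts is convex and weak-* compact. The minimax theorem and the Powers–Størmer inequality $\|\sqrt{\rho_+}-\sqrt{\rho_-}\|_2^2\le\|\rho_+-\rho_-\|_1$ [19] give

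$$\epsilon_*(\delta)\le\sup_{\rho_\pm}\Big(1-\tfrac12\|\rho_+-\rho_-\|_1\Big)\le\sup_{\rho_\pm}\operatorname{Tr}\sqrt{\rho_+}\sqrt{\rho_-}.$$

Suppose that $\rho_+$ has weights $\pi_n$ at the points $\delta+s_n$, with $s_n\ge0$. Then $\rho_+=VV^\dagger$, where

$$(Vu)(k)=\psi(k)e^{i\delta k}b_u(k),\qquad b_u(z)=\sum_nu_n\sqrt{\pi_n}\,e^{is_nz}.$$

In the closed upper half-plane, $|b_u|\le|u|$.

Let $u_i$ be orthonormal eigenvectors of $V^\dagger V$ with eigenvalues $\lambda_i\in(0,1]$, and write $b_i=b_{u_i}$. Define $b'_j$ and $\lambda'_j$ in the same way from the reflection of $\rho_-$. Then

$$\operatorname{Tr}\sqrt{\rho_+}\sqrt{\rho_-}=\sum_{i,j}(\lambda_i\lambda'_j)^{-1/2}\Big|\int b_ib'_j\,e^{2i\delta k}\psi^2\,dk\Big|^2.$$

Shift the contour to $\mathbb R+iy$ and apply the Cauchy–Schwarz inequality. The sum is at most $\mathcal A\mathcal A'$, where

$$\mathcal A=e^{-2\delta y+y^2/2}\int\sum_i\lambda_i^{-1/2}|b_i(x+iy)|^2e^{-x^2/2}\,dx\tag{16}$$

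and $\mathcal A'$ is its primed analogue.

Group the eigenvalues into blocks $e^{-j-1}<\lambda_i\le e^{-j}$, for $j\ge0$, and put $K=\sqrt{2j}$. Fix $z=x+iy$. The sum of $|b_i(z)|^2$ over one block equals $|b_u(z)|^2$ for some unit vector $u$ in the span of that block. This function $b=b_u$ satisfies $|b|\le1$ and $\int|b|^2\psi^2\,dk\le e^{-K^2/2}$.

Subharmonicity of $\log|b|$ and the inequality $\log s\le s$ give, for $y\ge1$,

$$\log|b(z)|^2\le\int_{-K}^K\log|b|^2\,d\omega_z\le-\tfrac12\Pi_K(z)+\int|b|^2e^{(K^2-k^2)/2}\,d\omega_z\le1-\tfrac12\Pi_K(z).$$

By (15) and evenness in $x$, we have $\Pi_K(z)\ge\Pi_K(iy)-x^2$. Use these bounds for $|x|\le K$. For $|x|>K$, use $|b|\le1$ and $\Pi_K\le K^2$. The block then contributes at most $C(1+\sqrt j)\,e^{F(j)}$ to the integral in (16), where

$$F(j)=\frac j2-\frac12\Pi_{\sqrt{2j}}(iy),\qquad F'(j)=\frac12-\frac2\pi\arctan\frac{\sqrt{2j}}y.$$

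The maximum of $F$ is $F(y^2/2)=(\frac1\pi-\frac14)y^2$, and $F'<-\frac15$ for $j\ge2y^2$. Summing over $j$ gives

$$\mathcal A\le Cy^3e^{-2\delta y+(1/4+1/\pi)y^2}=Cy^3e^{-\delta y}.$$

The same bound holds for $\mathcal A'$, which proves the upper bound in (14).

### C.2 Lower bound

Suppose that a readout has error at most $\epsilon$. For $f\in L^1(0,\infty)$, put

$$\phi=\int_0^\infty f(s)\,\psi_{\delta+s}\,ds.$$

Its complex conjugate $\bar\phi$ is a superposition of packets on the opposite half-line. Both $\|E_-^{1/2}\phi\|$ and $\|E_+^{1/2}\bar\phi\|$ are therefore at most $\sqrt\epsilon\,\|f\|_1$. Inserting $E_++E_-=\mathbb I$ gives

$$|\langle\bar\phi,\phi\rangle|\le2\sqrt\epsilon\,\|f\|_1\|\phi\|.\tag{17}$$

In the upper half-plane, define

$$\Psi(z)=-\frac1{4\pi i}\int_{-1}^1\frac{1-k^2}{k-z}\,dk,\qquad b(z)=\frac{e^{y^2\Psi(z/y)}}{1-iz}.$$

Since $\operatorname{Re}\Psi=-\Pi_1/4\le0$, the function $b$ lies in the Hardy space $H^2$. By the Paley–Wiener theorem, $b(k)=\int_0^\infty f(s)e^{isk}\,ds$ for some $f\in L^2$.

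On the real line, $\operatorname{Re}\Psi=-(1-k^2)_+/4$. The Hilbert transform is bounded on $L^2$, so $\Psi'\in L^2(\mathbb R)$. Consequently,

$$\|f\|_1\le C(\|b\|_2+\|b'\|_2)\le Cy^{3/2},\qquad\|\phi\|^2=\int|b|^2\psi^2\,dk\le Ce^{-y^2/2}.\tag{18}$$

Shifting the contour and rescaling gives

$$\langle\bar\phi,\phi\rangle=\frac y{\sqrt{2\pi}}\int_{\mathbb R+i}\frac{e^{y^2H(z)}}{(1-iyz)^2}\,dz,\qquad H(z)=2\Psi(z)+2i\Big(\frac14+\frac1\pi\Big)z-\frac{z^2}2.$$

From (15) and evenness in $x$, we get $\operatorname{Re}H(i)=-\frac12-\frac1\pi$ and $H'(i)=0$. Since $\omega_{x+i}([-1,1])\le\frac12$, we also get $\partial_x^2\operatorname{Re}H(x+i)\le-\frac12$.

Substitute $z=i+s/y$. Dominated convergence gives

$$y^2e^{-y^2H(i)}\langle\bar\phi,\phi\rangle\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int e^{H''(i)s^2/2}\,ds\ne0.$$

Together with (17) and (18), this yields

$$\sqrt\epsilon\ge c\,y^{-7/2}e^{-(1/4+1/\pi)y^2}=c\,y^{-7/2}e^{-\delta y},$$

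which is the lower bound in (14). ∎
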